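# Axiomatic Characterizations of Phragmén's Optimization Methods as Committee Ranking Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phragmén's optimization methods evaluate a committee by how evenly its seats can be spread, as loads, over approving voters. Brill, Freeman, Janson, and Lackner asked for axiomatic characterizations of two such methods, leximax-Phragmén and var-Phragmén. We provide them in the setting of rules that rank committees. We assume six basic axioms: symmetry, homogeneity, independence of irrelevant candidates, separability, dominance, and a weak transfer principle. None of them mentions loads, and ordinary Approval Voting satisfies all six. We prove that every ranking rule satisfying these axioms and *perfect representation* orders committees, up to tie-breaking, by a Rényi entropy of Phragmén's voter loads. Within this class, leximax-Phragmén is the only rule that satisfies proportional justified representation and ties all perfectly representative committees. In the same class, var-Phragmén is the only continuous rule that is unaffected by giving every voter one more personal representative. For rules that only select winners, we show that perfect representation and three invariance conditions force the maximum load to be minimized.

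## 1 Introduction

The theory of proportional committee elections with approval ballots has two roots, both dating from the 1890s [14, 17]. Thiele's methods add up the satisfaction of the voters. Phragmén's methods regard each seat as a unit of *load*, to be shared by the voters who approve its holder, and look for a committee whose load can be shared evenly [20].

Thiele's approach has an axiomatic foundation. Lackner and Skowron [15] showed that, under mild conditions, Proportional Approval Voting (PAV) is the only way of ranking committees that extends the D'Hondt method and behaves consistently when electorates are merged.

Brill, Freeman, Janson, and Lackner [5] studied two optimization variants of Phragmén's approach. The rule *leximax-Phragmén* minimizes the largest voter load, then the second largest, and so on. The rule *var-Phragmén* minimizes the variance of the loads. They also mention a third variant, which maximizes the smallest load. They proved that the first two satisfy *perfect representation* (PR): whenever some committee lets the voters be divided into equal constituencies, each approving its own member, such a committee is elected. Their paper ends by asking for axioms that single out Phragmén's rules.

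Behind this problem are two questions. Why should a committee be judged by loads, which appear nowhere on the ballots? And among the many ways to measure how even the loads are, why these three?

We answer both questions for rules that rank committees. At first sight PR says little, since it is silent unless an exact division of the voters exists. We show that, in combination with axioms that Approval Voting (AV) and PAV also satisfy, it forces load balancing in every election.

### 1.1 Results and Outline of the Paper

Sections 2 and 3 contain related work and notation. In Section 4 we place Phragmén's objectives in a family of rules, $p$-Phragmén for $0\le p\le\infty$, which rank committees by the Rényi entropy of order $p$ of the voter loads. The case $p=\infty$ minimizes the maximum load, $p=2$ is var-Phragmén, and $p=0$ maximizes the number of represented voters. Section 5 states six *basic axioms*. In Sections 6 and 7 we prove the following for ranking rules that satisfy them.

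- Every rule satisfying PR refines $p$-Phragmén for exactly one $p\in[0,\infty]$, and every $p$ occurs (Theorem 9).
- leximax-Phragmén is the only rule satisfying proportional justified representation and *strong PR*, which asks that the winners be exactly the perfectly representative committees whenever there are any (Theorem 11).
- A rule that satisfies strong PR and is unaffected by giving each voter one more personal representative is leximax-Phragmén, a refinement of var-Phragmén, or the lexicographic version of the third variant (Theorem 12).
- The continuous rules satisfying PR are exactly the rules $p$-Phragmén with $0<p<\infty$. Among them, only var-Phragmén has the invariance property of the previous item (Theorem 13).

Theorem 14 is independent of these results and concerns rules that only select winners. If such a rule satisfies PR, and its winners survive replicating the electorate, adding an empty ballot, and seating a new unanimously approved candidate, then it minimizes the maximum load. Section 8 draws consequences for apportionment.

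## 2 Related Work

The closest predecessor of this paper is the work of Lackner and Skowron [15], who characterized PAV, AV, and the Chamberlin–Courant rule as ranking rules. We take from them the framework and the symmetry and continuity axioms, but we let the candidate set and the committee size vary. Characterizations of scoring rules that only select winners followed [16, 10], as did characterizations of sequential valuation rules [9] and of proportionality notions [11]. The characterizations of rules rest on forms of consistency under merging electorates, and both [16] and [10] name Phragmén's rule as an open case. We know of no earlier characterization of leximax-Phragmén or var-Phragmén.

Perfect representation and proportional justified representation are due to Sánchez-Fernández et al. [22], building on Aziz et al. [3]. Minimizing the maximum load is equivalent to maximizing the minimum support of a committee member [23]. The structure of optimal loads is known from Fujishige's work on polymatroids [12]; see Cevallos and Stewart [7] for elections. Unanimously approved candidates play a part in the laminar proportionality of Peters and Skowron [19], which suggested one of the conditions in Theorem 14.

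Once a rule is known to depend only on a vector of numbers, we are on classical ground. Separability and scale invariance lead to power means [13, 2, 18]. Deschamps and Gevers [8] proved that separable welfare orderings invariant under common affine changes of scale are leximin, leximax, or refinements of utilitarianism. The variance has a similar special role among inequality measures [25]. Lemma 8 and Theorem 12 adapt these ideas. Entropy objectives for apportionment were studied by Theil [24] and Agnew [1], and our separability axiom is a relative of the uniformity axiom of Balinski and Young [4]. The new step is the derivation of the load vector itself from axioms on approval ballots (Lemmas 6 and 7).

## 3 Preliminaries

A *profile* $A$ consists of a finite nonempty set $N$ of $n$ voters, a finite and possibly empty set $C$ of candidates, and a ballot $A_i\subseteq C$ for each $i\in N$. Ballots may be empty. The set $N_c$ of voters approving $c$ is assumed to be nonempty for each $c\in C$.

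A *committee* is a set $S\subseteq C$, and we write $k$ for its size. The members of $A_i\cap S$ are the *representatives* of voter $i$. A representative $c$ of $i$ is *personal* if $N_c=\{i\}$.

A *ranking rule* assigns to each profile $A$ and each $k\le |C|$ a complete and transitive relation $\succeq_A$ on the committees of size $k$. The top-ranked committees are *winning*. A rule *refines* another rule if it agrees with all strict comparisons made by the other.

We use three operations on profiles.

- $A^r$ replaces each voter by $r$ voters with the same ballot.
- $A|S$ deletes the candidates outside $S$ and keeps all voters.
- $A\oplus B$ is the union of copies of $A$ and $B$ that share no voters and no candidates.

**Definition 1** ([22]). Let $k\ge1$ divide $n$. A committee of size $k$ provides *perfect representation* if the voters can be assigned to members they approve so that each member receives $n/k$ voters. A rule satisfies *PR* if, whenever such a committee exists, every winning committee provides perfect representation.

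We say that a rule satisfies *strong PR* if, in addition, every committee providing perfect representation is winning.

**Definition 2** ([22]). A rule satisfies *proportional justified representation* (PJR) if the following holds for every winning committee $S$ of size $k\ge1$ and every integer $t\ge1$. If at least $tn/k$ voters have $t$ approved candidates in common, then at least $t$ members of $S$ are each approved by one of these voters.

AV and PAV rank committees by $\sum_i|A_i\cap S|$ and $\sum_i\sum_{j=1}^{|A_i\cap S|}1/j$, respectively.

A vector $y$ is *majorized* by a vector $z$ with the same length and sum if $\sum_i(y_i-t)_+\le\sum_i(z_i-t)_+$ for all real $t$. Equivalently, for each $j$, the $j$ largest entries of $y$ sum to no more than those of $z$. In that case $\sum_ig(y_i)\le\sum_ig(z_i)$ for every continuous convex $g$ [13].

## 4 Phragmén's Optimization Methods

### 4.1 Balanced Loads

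A *load distribution* for a committee $S$ consists of numbers $x_{i,c}\ge0$ such that $x_{i,c}=0$ unless $c\in A_i\cap S$, and $\sum_ix_{i,c}=1$ for each $c\in S$. The load of voter $i$ is $\bar x_i=\sum_cx_{i,c}$. The distribution is *balanced* if $x_{i,c}>0$ implies $\bar x_i=\min_{j\in N_c}\bar x_j$.

The next lemma is known [12, 7]. We include its short proof.

**Lemma 1.** *Let $S$ be a committee.*

*(a) There is a vector $\ell=\ell(S)$ such that a load distribution for $S$ is balanced if and only if its vector of voter loads is $\ell$. Balanced distributions exist.*

*(b) The vector $\ell$ is majorized by the vector of voter loads of every load distribution for $S$.*

*(c) Let $\lambda_1>\dots>\lambda_q$ be the positive values in $\ell$. Let $V_h$ be the set of voters with load $\lambda_h$, and let $S_h$ be the set of members whose least loaded approver lies in $V_h$. The sets $S_h$ partition $S$. In a balanced distribution $V_h$ carries exactly the load of $S_h$, so $|S_h|=\lambda_h|V_h|$. The representatives of voters in $V_h$ lie in $S_h\cup\dots\cup S_q$, and voters with load $0$ have no representatives.*

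*Proof.* A distribution minimizing $\sum_i\bar x_i^2$ is balanced, since otherwise some load could be moved to a less loaded approver.

Let $x$ be any balanced distribution, let $y$ be any distribution, and let $t$ be real. Put $V=\{i:\bar x_i>t\}$ and $T=\{c\in S:N_c\subseteq V\}$. If $i\in V$ and $x_{i,c}>0$, then $c\in T$ by balancedness. Hence $\sum_{i\in V}\bar x_i=|T|\le\sum_{i\in V}\bar y_i$, which gives $\sum_i(\bar x_i-t)_+\le\sum_i(\bar y_i-t)_+$.

In particular, the balanced distributions are exactly those minimizing $\sum_i\bar x_i^2$. By strict convexity they all have the same voter loads. This proves (a) and (b). Part (c) follows directly from balancedness. ∎

We call $(V_h,S_h)$ the $h$-th *level*. The *support* of a member $c\in S_h$ is $s_c=1/\lambda_h$, the number of voters per seat at its level. The multiset of supports and the multiset of positive loads determine each other.

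**Example 1.** Let one voter approve $\{a,b,c\}$ and three voters approve $\{c\}$. The committee $\{a,b,c\}$ has loads $(2,\frac13,\frac13,\frac13)$ and supports $s_a=s_b=\frac12$, $s_c=3$. Nothing changes if the first voter withdraws her approval of $c$. A characterization has to explain why this approval, which counts under AV and PAV, has no effect.

The following fact is shown in [5], in the proof that leximax-Phragmén satisfies PR. It is an instance of the integrality of network flows.

**Lemma 2.** *If $k\ge1$ divides $n$, then a committee of size $k$ provides perfect representation if and only if it has a load distribution in which every voter has load $k/n$.*

### 4.2 Optimization Variants

**leximax-Phragmén** sorts the entries of $\ell(S)$ from largest to smallest and prefers the lexicographically smaller sequence.

**var-Phragmén** prefers the committee with the smaller value of $\sum_i\ell_i^2$.

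**leximin-Phragmén** sorts the entries of $\ell(S)$ from smallest to largest and prefers the lexicographically larger sequence.

By Lemma 1(b), the first two rules have the same winners as the rules of the same names in [5]. The third is the lexicographic version of the variant in [5, Remark 1].

For $0\le p<\infty$, define
$$u_p(s)=\frac{s^{1-p}-1}{1-p}\quad(p\ne1),\qquad u_1(s)=\ln s .$$

**$p$-Phragmén** prefers the committee with the larger value of $U_p(S)=\sum_{c\in S}u_p(s_c)$. For $p=\infty$, it prefers the committee with the smaller maximum load.

For $0<p<\infty$, let $g_p(z)=(z^p-z)/(p-1)$, with $g_1(z)=z\ln z$. This function is continuous and strictly convex on $[0,\infty)$, and $g_p(0)=0$. Summing level by level gives
$$U_p(S)=-\sum_{i\in N}g_p(\ell_i).\tag{1}$$
Also, $U_0(S)+k$ is the number of voters who have a representative. Thus, for every $p\in[0,\infty]$, the rule $p$-Phragmén ranks committees by the Rényi entropy [21] of order $p$ of the probability vector $\ell/k$.

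In particular, $2$-Phragmén is var-Phragmén, and $0$-Phragmén is the approval Chamberlin–Courant rule. The rule leximax-Phragmén refines $\infty$-Phragmén, and leximin-Phragmén refines $0$-Phragmén.

Very small elections tell these rules apart. In a *two-party election*, $v$ voters approve the two candidates of one party, $w<v$ voters approve the two candidates of another party, and $k=2$.

**Lemma 3.** *There is a strictly decreasing function $p\mapsto\theta_p$ on $[0,\infty]$, with $\theta_0=\infty$, $\theta_1=4$, $\theta_2=3$, and $\theta_\infty=2$, that has the following property. In a two-party election, $p$-Phragmén gives both seats to the larger party if $v/w>\theta_p$, and one seat to each party if $v/w<\theta_p$.*

*Proof.* Giving both seats to the smaller party is never optimal. Comparing the supports $(v/2,v/2)$ and $(v,w)$ gives the stated values for $p\in\{0,1,\infty\}$, and $\theta_p=(2^p-1)^{1/(p-1)}$ otherwise. Now $\ln\theta_p$ is the slope of the chord of the strictly concave function $\ln(2^p-1)$ between $1$ and $p$. So $\theta_p$ is strictly decreasing, and its limits at $0$, $1$, and $\infty$ are the stated values. ∎

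## 5 Axioms

Throughout, $S$ and $T$ are committees of equal size. We call the following six conditions the *basic axioms*.

**Symmetry.** The ranking does not depend on the names of voters or candidates.

**Homogeneity.** The profiles $A$ and $A^r$ have the same ranking.

**Independence of irrelevant candidates.** $S\succeq_AT$ if and only if $S\succeq_{A|(S\cup T)}T$.

**Separability.** For every profile $B$ and every (possibly empty) committee $X$ in $B$, we have $S\succeq_AT$ if and only if $S\cup X\succeq_{A\oplus B}T\cup X$.

**Dominance.** If $c\in S$, $d\notin S$, and $N_c\subseteq N_d$, then $(S\setminus\{c\})\cup\{d\}\succeq_AS$.

**Transfer.** Suppose that voter $j$ has more *personal* representatives in $S$ than voter $i$ has representatives of any kind. If $c\in S$, $d\notin S$, $N_c=\{j\}$, and $N_d=\{i\}$, then $(S\setminus\{c\})\cup\{d\}\succeq_AS$.

Separability says that an unrelated district, whose delegation is the same in both committees, has no say in the comparison. Transfer is a small fragment of the Pigou–Dalton principle: it concerns only candidates with a single approver, and it allows indifference.

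Two further axioms will distinguish between Phragmén's variants.

**Uniform additions.** Let $A'$ arise from $A$ by adding, for each voter, one new candidate approved by her alone. Let $X$ be the set of new candidates. Then $S\succeq_AT$ if and only if $S\cup X\succeq_{A'}T\cup X$.

**Continuity.** Let $S\succ_AT$, let $B$ be a finite list of ballots over $C$, and let $A^r+B$ be $A^r$ with these ballots added. Then $S\succ_{A^r+B}T$ for all sufficiently large $r$.

**Proposition 4.** *The rules leximax-Phragmén, leximin-Phragmén, and $p$-Phragmén for $0<p<\infty$ satisfy the basic axioms and strong PR. The first two and var-Phragmén satisfy uniform additions. For $0<p<\infty$, the rule $p$-Phragmén is continuous.*

*Proof.* The vector $\ell(S)$ depends only on $A|S$. Replication divides its entries by $r$ and repeats each $r$ times, and disjoint union concatenates load vectors. This gives the first four axioms.

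Each of the rules weakly prefers a load vector to any vector that majorizes it. For dominance, let $d$ take over the shares of $c$ and apply Lemma 1(b). For transfer, suppose that $j$ has $b$ personal representatives. Then $\ell_j\ge b$ and $\ell_i\le b-1$. Moving one unit of load from $j$ to $i$ therefore yields a vector majorized by $\ell(S)$, and Lemma 1(b) applies again.

Each rule strictly prefers the constant vector to every other vector with the same sum, so strong PR follows from Lemma 2. A uniform addition raises every load by $1$. This preserves both lexicographic orders and raises $\sum_i\ell_i^2$ by $2k+n$. Continuity is proved in Appendix A.1. ∎

Table 1 gives an overview. Its negative entries for Phragmén's variants follow from Section 7. The entries for AV and PAV are elementary or can be found in [3, 22].

| | basic axioms | PR | uniform additions | continuity | PJR |
|---|---|---|---|---|---|
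| leximax-Phragmén | ✓ | strong | ✓ | ✗ | ✓ |
| var-Phragmén | ✓ | strong | ✓ | ✓ | ✗ |
| leximin-Phragmén | ✓ | strong | ✓ | ✗ | ✗ |
| $p$-Phragmén, $p\notin\{0,2,\infty\}$ | ✓ | strong | ✗ | ✓ | ✗ |
| AV | ✓ | ✗ | ✓ | ✓ | ✗ |
| PAV | ✓ | ✗ | ✗ | ✓ | ✓ |

*Table 1: Ranking rules and axioms.*

## 6 From Perfect Representation to Loads

In this section we fix a ranking rule that satisfies the basic axioms and PR. We first extend its comparisons to committees from different elections. We then bound an arbitrary committee from both sides by party-list committees, and finally determine how those are ranked.

### 6.1 Comparing Outcomes

An *outcome* is a profile in which all candidates are regarded as elected. Its *size* $|G|$ is the number of these members. For outcomes $G$ and $H$ of equal size, write $G\succeq H$ if, in the profile $G\oplus H$, the member set of $G$ is ranked weakly above the member set of $H$.

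**Lemma 5.**

*(a) The relation $\succeq$ is complete and transitive on outcomes of each size. Renaming, or adding voters with empty ballots, turns an outcome into an equivalent one.*

*(b) $S\succeq_AT$ if and only if $A|S\succeq A|T$.*

*(c) $G\succeq H$ if and only if $G\oplus K\succeq H\oplus K$.*

*(d) $G\succeq H$ if and only if $G^r\succeq H^r$.*

*Proof.* (a) By separability with $X=\emptyset$, all comparisons among three outcomes can be made inside their disjoint union. This gives transitivity. Two copies of an outcome are tied by symmetry and completeness. Voters with empty ballots form a profile without candidates, which can be removed by separability.

(b) Let $A'$ be a copy of $A$, and let $T'$ be the copy of $T$. In $A\oplus A'$, the committees $S$ and $T$ compare as in $A$ by separability, and $T$ is tied with $T'$ by symmetry. So $S\succeq_AT$ if and only if $S\succeq_{A\oplus A'}T'$. Now delete all candidates outside $S\cup T'$.

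(c) In $G\oplus H\oplus K$, separability allows us to add the members of $K$ to both committees. Apply (b) and (a).

(d) This is homogeneity. ∎

Lemma 5 lets us calculate with outcomes. For an outcome $G$ and a rational $w>0$, introduce the symbol $G^w$, to be read as $G$ with every voter having weight $w$. Let $\mathcal X$ be the vector space over $\mathbb Q$ of finite formal sums
$$\nu=\sum_j a_jG_j^{w_j}\qquad\text{with}\qquad\sum_ja_j|G_j|=0 .$$

To give $\nu$ a sign, choose positive integers $m$ and $r$ such that all $ma_j$ and $rw_j$ are integers. Form the disjoint union that contains $m|a_j|$ copies of $G_j^{rw_j}$ for each $j$ with $a_j>0$. Form the corresponding union for the indices with $a_j<0$. (An empty union is one voter with an empty ballot.) Put $\nu\succeq0$ if the first union is at least as good as the second.

By Lemma 5(c), $G\succeq H$ and $G'\succeq H'$ imply $G\oplus G'\succeq H\oplus G'\succeq H\oplus H'$, with a strict conclusion if one hypothesis is strict. Together with completeness, this shows that the sign does not depend on $m$. By Lemma 5(d) it does not depend on $r$, and by Lemma 5(c) equal terms may be cancelled.

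For formal sums of equal total size, write $\nu\succeq\nu'$ if $\nu-\nu'\succeq0$. This relation is complete and transitive, and inequalities may be added and multiplied by positive rationals. We have $G\oplus H\sim G+H$. For integer $w$, the two meanings of $G^w$ are equivalent. Finally, the *rescaling* $\nu\mapsto\nu^w$, which multiplies all weights by $w$, preserves signs.

Three kinds of outcomes will be used repeatedly.

- The *party* $D(n,k)$ has $n$ voters who all approve the same $k$ members.
- $P(a)=D(1,a)$ is one voter with $a\ge0$ personal representatives.
- $\delta_s=P(1)^s$ is one member with $s$ supporters, where $s>0$ is rational.

**Lemma 6.**

*(a) Adding approvals to an outcome, by old or new voters, makes it weakly better.*

*(b) Let $j$ be a voter of an outcome $F$, and let $F(b)$ arise by giving $j$ another $b$ personal representatives. For all integers $0\le a\le b$,*
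$$F(b)+P(a)\preceq F(a)+P(b).$$

*(c) If $k\ge1$ and $s>n/k$, then $D(n,k)\prec k\delta_s$.*

*(d) $\delta_s\prec\delta_t$ for $s<t$, and $\delta_{s-d}+\delta_{s+d}\prec2\delta_s$ for $0<d<s$.*

*Proof.* (a) New voters can first be added with empty ballots. To add an approval of $c$ by $i$, introduce a candidate approved by $N_c\cup\{i\}$, and use dominance and Lemma 5(b).

(b) Let $b\ge1$. In $F(b)\oplus P(b-1)$, voter $j$ has at least $b$ personal representatives, while the voter of $P(b-1)$ has $b-1$ representatives. Transfer and Lemma 5(b) give $F(b)+P(b-1)\preceq F(b-1)+P(b)$. Add these inequalities for $a+1,\dots,b$ and cancel.

(c) After rescaling, $y=n/k$ and $s$ are integers. Take $k$ groups of $s$ voters each, and let candidate $c_j$ be approved by the $j$-th group. Choose $y$ voters from each group, and let these $n$ voters approve $k$ further candidates.

The committee $\{c_1,\dots,c_k\}$ provides perfect representation. Any other committee of size $k$ omits some $c_j$ and leaves $s-y>0$ voters without a representative. By PR, $\{c_1,\dots,c_k\}$ is the unique winner. In particular, it is strictly better than the committee of the $k$ further candidates. This is the claim, by Lemma 5.

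(d) The first statement is (c) with $k=1$, after rescaling. For the second, rescale so that $s$ and $d$ are integers and $s-d\ge2$. Partition $2s$ voters in two ways, into sets $N_{c_1},N_{c_2}$ of size $s$ and into sets $N_{c_3},N_{c_4}$ of sizes $s-d$ and $s+d$. Do this so that each part of the first partition meets each part of the second. Then $\{c_1,c_2\}$ is the only committee of size $2$ providing perfect representation, so it is strictly better than $\{c_3,c_4\}$. ∎

### 6.2 Reduction to Party Lists

Define the *excess* of an outcome $G$ with supports $(s_c)$ by
$$\operatorname{ex}(G)=G-\sum_c\delta_{s_c}\in\mathcal X .$$
It is the value that the rule sees in $G$ beyond the supports. Note that $\operatorname{ex}(G\oplus H)\sim\operatorname{ex}(G)+\operatorname{ex}(H)$ and $\operatorname{ex}(G^r)\sim\operatorname{ex}(G)^r$.

The next lemma is the central step. It shows that overlapping ballots create no more excess than party lists can.

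**Lemma 7.** *For every outcome $G$ there is a disjoint union $K$ of parties such that $0\preceq\operatorname{ex}(G)\preceq\operatorname{ex}(K)$.*

*Proof.* For the lower bound, let $r=|G|!$ and apply Lemma 2 to each level of $G^r$. This assigns to each member $c$ a set of $rs_c$ of its approvers, and these sets are disjoint. Deleting all other approvals leaves an outcome equivalent to $\sum_c\delta_{rs_c}$. By Lemma 6(a) and rescaling, $\operatorname{ex}(G)\succeq0$.

For the upper bound we use induction on the number $q$ of levels. Voters with load $0$ have empty ballots and can be removed. If $q=0$, then $\operatorname{ex}(G)\sim0$. If $q=1$, adding all missing approvals turns $G$ into a party with the same supports, and Lemma 6(a) applies.

Let $q\ge2$. Choose an integer $M$ that exceeds every $|V_h|$ and makes every $a_h=M\lambda_h$ an integer. Put
$$G'=G\oplus\bigoplus_{h=1}^qD\bigl(M-|V_h|,\;a_h-|S_h|\bigr).$$
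The voters of the $h$-th new party have load $\lambda_h$. So the $h$-th level of $G'$ has exactly $M$ voters and $a_h$ members. By the lower bound, applied to the new parties, $\operatorname{ex}(G)\preceq\operatorname{ex}(G')$.

For integers $b_1\ge\dots\ge b_q\ge1$, let $L(b_1,\dots,b_q)$ be the following outcome with $q$ voters. Its members form disjoint sets of sizes $b_1,\dots,b_q$, and voter $h$ approves the sets numbered $h,\dots,q$. Letting voter $h$ carry the $h$-th set is balanced, so the voter loads are $b_1,\dots,b_q$.

By Lemma 1(c), the voters at level $h$ of $G'$ approve only members at levels $h,\dots,q$. Adding all missing approvals of this kind yields $L(a_1,\dots,a_q)^M$ and leaves the supports unchanged. Hence
$$\operatorname{ex}(G)\preceq\operatorname{ex}\bigl(L(a_1,a_2,\dots,a_q)^M\bigr).\tag{2}$$

The first set consists of personal representatives of voter $1$. Therefore Lemma 6(b) gives
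$$L(a_1,a_2,a_3,\dots,a_q)+P(a_2)\;\preceq\;L(a_2,a_2,a_3,\dots,a_q)+P(a_1).$$
Both sides have the loads $a_1,a_2,a_2,a_3,\dots,a_q$, and thus the same supports. So the inequality also holds between their excesses. Drop the term $\operatorname{ex}(P(a_2))\succeq0$, rescale by $M$, and combine with (2):
$$\operatorname{ex}(G)\preceq\operatorname{ex}\bigl(L(a_2,a_2,a_3,\dots,a_q)^M\bigr)+\operatorname{ex}\bigl(D(M,a_1)\bigr).$$
The first outcome on the right has $q-1$ levels and the second is a party. The induction hypothesis completes the proof. ∎

### 6.3 The Classification

Write $[s,t]=\delta_t-\delta_s$. By Lemma 6(d), we have $[s,t]\succ0$ for $s<t$, and $[s-d,s]\succ[s,s+d]$. The following lemma combines Hölder's argument for Archimedean orders with the functional equation for homogeneous means [13].

**Lemma 8.** *At least one of the following statements holds.*

*(I) We have $\sum_sa_s\delta_s\succ0$ whenever $\sum_sa_s=0$ and the nonzero coefficient with the smallest index $s$ is negative.*

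*(II) There are $p\in[0,\infty)$ and a $\mathbb Q$-linear map $\varphi:\mathcal X\to\mathbb R$ such that $\nu\succeq0$ implies $\varphi(\nu)\ge0$, and $\varphi([s,t])=u_p(t)-u_p(s)$ for all $s,t$.*

*Proof.* **Case 1: $M[\mu,\mu^2]\prec[1,\mu]$ for all rationals $\mu>1$ and all positive integers $M$.**

Let $s<t<z$ and put $\mu=t/s$. By rescaling, $M[t,t\mu]\prec[s,t]$ for all $M$, and the elements $[t\mu^j,t\mu^{j+1}]$ decrease in $j$. So $[t,z]$ is at most some multiple of $[t,t\mu]$, and
$$M[t,z]\prec[s,t]\quad\text{for all }M.\tag{3}$$

Consider a sum as in (I). Let $s<t$ be its two smallest indices with nonzero coefficients, and let $z$ exceed all of its indices. The sum equals $-a_s[s,t]$ plus a linear combination of elements $[t',t'']$ with $t\le t'<t''<z$. Each of these elements lies between $0$ and $[t,z]$. By (3), the sum is $\succ0$. Thus (I) holds.

**Case 2: $[1,\mu]\preceq M[\mu,\mu^2]$ for some rational $\mu>1$ and some positive integer $M$.**

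Put $e=[1,\mu]$, so that $e\preceq Me^\mu$. With $d=\mu-1$, the elements $[1+jd,1+(j+1)d]$ decrease in $j\ge0$. Hence also $e^\mu\preceq M'e$ for some integer $M'$. Rescaling these two inequalities shows that every $[\mu^j,\mu^{j+1}]$ with $j\in\mathbb Z$ is at most a multiple of $e$. Consequently, every $[s,t]$ lies between two integer multiples of $e$.

The same is true of every element of $\mathcal X$. Indeed, $\mathcal X$ is spanned by the elements $G^w-|G|\delta_1$, and Lemmas 6 and 7 give $\sum_c\delta_{ws_c}\preceq G^w\preceq|G|\delta_z$ for large $z$.

We may therefore define
$$\varphi(\nu)=\sup\{\rho\in\mathbb Q:\nu\succeq\rho e\}.$$
By completeness, $\rho e\preceq\nu\preceq\rho'e$ for all rationals $\rho<\varphi(\nu)<\rho'$. It follows that $\varphi$ is $\mathbb Q$-linear and monotone, with $\varphi(e)=1$. It also follows that every monotone $\mathbb Q$-linear map $\psi:\mathcal X\to\mathbb R$ equals $\psi(e)\varphi$.

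Applying the last fact to $\nu\mapsto\varphi(\nu^w)$ gives $\varphi(\nu^w)=a(w)\varphi(\nu)$ for some $a(w)\ge0$. The function $a$ is multiplicative with $a(1)=1$, so it is positive. Put $u(s)=\varphi(\delta_s-\delta_1)$. Then $u$ is non-decreasing, $u(\mu)=1$, and
$$u(ws)=u(w)+a(w)u(s).$$
Exchanging $w$ and $s$ and setting $w=\mu$ yields $a(s)=1+\kappa u(s)$, where $\kappa=a(\mu)-1$.

A monotone function on the positive rationals that turns products into sums is a multiple of the logarithm. If $\kappa=0$, this applies to $u$. If $\kappa\ne0$, it applies to $\ln a$, so that $u(s)=(s^{1-p}-1)/\kappa$ for some real $p\ne1$. Lemma 6(d) gives $u(s-d)+u(s+d)\le2u(s)$, which excludes $p<0$. In both cases $u$ is a positive multiple of some $u_p$ with $p\in[0,\infty)$. Dividing $\varphi$ by this factor gives (II). ∎

We can now prove the main result.

**Theorem 9.** *Every ranking rule that satisfies the basic axioms and PR refines $p$-Phragmén for exactly one $p\in[0,\infty]$. Every $p\in[0,\infty]$ occurs.*

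*Proof.* Suppose first that (II) holds. For a party with $k\ge1$, Lemmas 6(c) and 7 give
$$0\preceq\operatorname{ex}(D(n,k))\prec k\,[n/k,s]\quad\text{for every rational }s>n/k .$$
Since $u_p$ is continuous, $\varphi$ vanishes on the excess of every party. By Lemma 7, it vanishes on the excess of every outcome. Hence
$$\varphi(A|S-A|T)=U_p(S)-U_p(T)$$
for all committees $S$ and $T$ of equal size. If this number is positive, then $T\succeq_AS$ is impossible. So the rule refines $p$-Phragmén.

Now suppose that (I) holds. Let $G$ and $H$ be outcomes of size $k$, where $H$ has the smaller maximum load. Let $t$ be the smallest support in $H$, so that $H\succeq k\delta_t$ by Lemmas 7 and 6(d). Let the first level of $G$ have $M$ voters and $b$ members. Choose a rational $s$ with $M/b<s<t$.

Let $F=D(m+1,k-b)$, where $m$ is the number of voters of $G$, and let $j$ be one voter of $F$. The $b$ members at the first level of $G$ are approved only by the $M$ voters at that level. Identify these voters with the $M$ copies of $j$. Then $F(b)^M$ arises from $G$ by adding voters and approvals. By Lemma 6(a), Lemma 6(b) with $a=0$, and Lemma 6(c),
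$$G\preceq F(b)^M\preceq D(M,b)+D\bigl(M(m+1),k-b\bigr)\preceq b\,\delta_s+(k-b)\,\delta_z$$
for a sufficiently large $z>s$. By (I), the right-hand side is strictly worse than $k\delta_t$. So $H\succ G$, and the rule refines $\infty$-Phragmén.

Uniqueness of $p$ follows from Lemma 3. Proposition 4 supplies a rule for every $p$. ∎

We call this $p$ the *exponent* of the rule. Appendix A.2 shows that the theorem fails without PR, transfer, homogeneity, or separability.

## 7 Characterizations

### 7.1 Results for leximax-Phragmén

Theorem 9 leaves open how ties are broken. Under strong PR, the tie-breaking must also be based on loads.

**Lemma 10.** *Let a ranking rule satisfy the basic axioms and strong PR. Then outcomes with the same multiset of positive loads are equivalent. If the exponent is $\infty$, the rule is leximax-Phragmén.*

*Proof.* Take $k$ groups of $y$ voters, one candidate for each group, and $k$ candidates approved by everyone. The $k$ group candidates provide perfect representation, and so do the $k$ others. By strong PR, $D(ky,k)\sim k\delta_y$. After rescaling, every party has excess $\sim0$. By Lemma 7, $G\sim\sum_c\delta_{s_c}$ for every outcome $G$. This proves the first claim.

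If the exponent is $\infty$, then statement (I) of Lemma 8 holds, since (II) leads to a finite exponent. So two committees with different multisets of supports are compared at the smallest support that they contain a different number of times. The committee that contains it less often is better. Since $|S_h|=\lambda_h|V_h|$, this is the committee with fewer voters at the largest load whose multiplicities differ. This is the leximax order. ∎

**Theorem 11.** *Every ranking rule satisfying the basic axioms, PR, and PJR refines $\infty$-Phragmén. The only ranking rule satisfying the basic axioms, strong PR, and PJR is leximax-Phragmén.*

*Proof.* Suppose that the exponent $p$ is finite. Let $2m$ voters approve $\{a,b\}$. Add $m$ groups of $m-1$ voters, each group approving one candidate of its own, and let $k=m+1$. Then $n/k=m$, so PJR requires both $a$ and $b$ to be elected.

Every committee omits exactly one candidate. Omitting $a$ or $b$, instead of a group's candidate, changes $U_p$ by
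$$u_p(2m)+u_p(m-1)-2u_p(m)=m^{1-p}\Bigl(u_p(2)+u_p\bigl(1-\tfrac1m\bigr)\Bigr).$$
This is positive for large $m$. So every winner omits $a$ or $b$, contrary to PJR. Hence the exponent is $\infty$.

Under strong PR, Lemma 10 identifies the rule. Conversely, leximax-Phragmén satisfies PJR [5] and, by Proposition 4, the other axioms. ∎

### 7.2 The Three Optimization Variants

Uniform additions reduce the continuum of exponents to three values. They correspond to the three objectives that appear in [5].

**Theorem 12.** *A ranking rule satisfying the basic axioms, PR, and uniform additions has exponent $0$, $2$, or $\infty$. If it satisfies strong PR, then it is leximin-Phragmén, a refinement of var-Phragmén, or leximax-Phragmén, respectively.*

*Proof.* For a vector $a$ of non-negative integers, put $P(a)=\bigoplus_iP(a_i)$. If $a$ and $b$ have the same length and sum, then $P(a)$ and $P(b)$ can be realized as two committees in one profile, on the same voters. So uniform additions give
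$$P(a)\succeq P(b)\iff P(a+\mathbf 1)\succeq P(b+\mathbf 1).\tag{4}$$

Suppose that $0<p<\infty$. For $j\ge1$, let
$$\tau_j=2P(j)-P(j-1)-P(j+1),\qquad\Delta_j=g_p(j-1)-2g_p(j)+g_p(j+1)>0 .$$
Let $\alpha$ and $\beta$ be positive integers. By (4), the sign of $\alpha\tau_j-\beta\tau_{j+1}$ does not depend on $j$. By Theorem 9 and (1), it is the sign of $\alpha\Delta_j-\beta\Delta_{j+1}$ whenever this number is nonzero.

If the ratios $\Delta_{j+1}/\Delta_j$ took two different values, a fraction $\alpha/\beta$ strictly between them would give a contradiction. So $(\Delta_j)$ is a geometric sequence. But $g_p''(z)=pz^{p-2}$, so $\Delta_j/(pj^{p-2})\to1$. The common ratio must therefore be $1$, and then $p=2$.

Now assume strong PR. Exponent $\infty$ is covered by Lemma 10, and exponent $2$ by Theorem 9. Let the exponent be $0$, and let $S$ and $T$ be committees of equal size in $A$. Choose a positive integer $m$ such that $a=m\ell(S)$ and $b=m\ell(T)$ are integer vectors. The union of $m$ copies of $A|S$ has the same loads as $P(a)^m$, and likewise for $T$. By Lemma 10, $S\succeq_AT$ if and only if $P(a)\succeq P(b)$.

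If $a$ is a permutation of $b$, the committees are tied. Otherwise, suppose that leximin-Phragmén prefers $S$. Cancel the common entries of $a$ and $b$, using Lemma 5(c). The smallest remaining entry $t$ then occurs only in $b$. By (4), we may subtract $t$ from all remaining entries. Afterwards every voter has a representative in the first outcome, but not in the second. Since the rule refines $0$-Phragmén, $S\succ_AT$. ∎

**Remark 1.** The word "refinement" cannot be removed. The rule that follows var-Phragmén and breaks ties by leximax-Phragmén satisfies all assumptions of Theorem 12.

### 7.3 Results for var-Phragmén

**Theorem 13.** *A ranking rule satisfies the basic axioms, PR, and continuity if and only if it is $p$-Phragmén for some $0<p<\infty$. The only ranking rule satisfying the basic axioms, PR, continuity, and uniform additions is var-Phragmén.*

*Proof.* The named rules satisfy the axioms by Proposition 4. Conversely, let a continuous rule with the basic axioms and PR have exponent $p$.

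Suppose that $S\succ_AT$, although $p$-Phragmén ties $S$ and $T$. By Lemma 5, we may assume that $A=G\oplus H$, where $S$ and $T$ are the member sets of $G$ and $H$. Let $B$ consist of the single ballot $T$, and fix any $r$.

Passing from $A^r$ to $A^r+B$ leaves the supports of $S$ unchanged, and it strictly improves $T$ under $p$-Phragmén:

- For $p=0$, one more voter has a representative.
- For $p=\infty$, the new voter can take over a small fraction of everybody's load.
- For $0<p<\infty$, the old distribution is no longer balanced. So by Lemma 1 and strict convexity, the sum $\sum_ig_p(\ell_i)$ decreases.

Hence $T\succ_{A^r+B}S$ for every $r$, contradicting continuity. The rule is therefore equal to $p$-Phragmén.

The case $p=0$ is impossible, because $0$-Phragmén ties $\delta_1+\delta_3$ with $2\delta_2$, contrary to Lemma 6(d). The case $p=\infty$ is impossible, because $\infty$-Phragmén has $\delta_3\succ\delta_2$ but $\delta_1\oplus\delta_3\sim\delta_1\oplus\delta_2$, contrary to Lemma 5(c). The last statement now follows from Theorem 12. ∎

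### 7.4 Results for Rules That Only Select Winners

A *committee voting rule* $f$ maps each profile $A$ and each $1\le k\le|C|$ to a nonempty set $f(A,k)$ of committees of size $k$. For the maximum load, there is a short argument that needs no ranking. Consider the following three conditions, each required for all $S\in f(A,k)$.

- **Replication.** $S\in f(A^r,k)$ for every $r$.
- **Empty ballots.** $S$ is still selected after a voter with an empty ballot is added.
- **Unanimous candidates.** If $A'$ arises by adding a candidate $c$ whom all voters approve, then $S\cup\{c\}\in f(A',k+1)$.

**Theorem 14.** *A committee voting rule that satisfies PR and these three conditions selects only committees with the smallest possible maximum load. The rule selecting all such committees satisfies PR and the three conditions, so it is the unique coarsest rule that does.*

*Proof.* Suppose that $S\in f(A,k)$ and that a committee $T$ of size $k$ has a smaller maximum load. After replication, we may assume that the maximum load of $T$ is $1/t$ for an integer $t$.

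Add empty ballots until the number of voters is $tk'$ for an integer $k'\ge k$. Then add a set $X$ of $k'-k$ candidates approved by all voters. In the resulting profile, $f$ selects $S\cup X$.

The load of $X$ is exactly enough to raise every voter's load under $T$ to $1/t$. By Lemma 2, $T\cup X$ provides perfect representation. By PR, so does $S\cup X$. But then $S$ has a load distribution with all loads at most $1/t$, a contradiction.

The rule selecting all minimizers satisfies PR by Lemma 2, and it clearly satisfies the first two conditions. For the third, let $S$ have the optimal maximum load $\lambda$, and put $\lambda'=\max\{\lambda,(k+1)/n\}$. Since $n\lambda'-k\ge1$, the load of $c$ can be added without any voter exceeding $\lambda'$. No committee of size $k+1$ does better, because it contains $k$ old candidates and has average load $(k+1)/n$. ∎

## 8 Relationship to Apportionment Methods

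On party-list profiles, leximax-Phragmén follows the D'Hondt method and var-Phragmén follows the Sainte-Laguë method [6, 5]. Our results give a converse, for which two parties and two seats suffice. Say that a rule *agrees* with an apportionment method if, in every two-party election, its winners give seat distributions that the method permits.

**Corollary 15.** *Let a ranking rule satisfy the basic axioms and PR. If it agrees with the method of D'Hondt, Sainte-Laguë, or Adams, then its exponent is $\infty$, $2$, or $0$, respectively. Among ranking rules with the basic axioms,*

- *leximax-Phragmén is the only one that satisfies strong PR and agrees with D'Hondt, and*
- *var-Phragmén is the only one that satisfies PR and continuity and agrees with Sainte-Laguë.*

*Proof.* The ratio $v/w$ at which the larger party takes both seats is $2$ for D'Hondt and $3$ for Sainte-Laguë. Under Adams it never takes both. Apply Theorem 9 and Lemma 3, followed by Lemma 10 or Theorem 13. ∎

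This is a counterpart of the theorem that PAV is the consistent extension of the D'Hondt method [15].

Theorem 9 also limits which apportionment methods can be extended at all. For $0<p<\infty$, comparing the marginal costs of seats in (1) shows that $p$-Phragmén acts on party lists as the divisor method whose $j$-th divisor is
$$\bigl(j^p-(j-1)^p\bigr)^{1/(p-1)},\qquad\text{or}\quad \frac{j^j}{(j-1)^{j-1}}\ \text{ if }p=1 .$$
For example, an extension of the method with divisors $1,4,7,\dots$ would need exponent $1$, by Lemma 3. But the third divisor for $p=1$ is $27/4$. So this method has no extension satisfying the basic axioms and PR.

## 9 Conclusion

For ranking rules with the basic axioms, perfect representation leads to Phragmén's loads. The remaining freedom consists of one parameter and the breaking of ties. Strong PR and PJR then single out leximax-Phragmén, while continuity and uniform additions single out var-Phragmén. This answers the characterization question of [5] for both optimization variants, viewed as ranking rules.

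For rules that only select winners, Theorem 14 determines the maximum-load objective but not its leximax refinement, and we have no analogue for the variance. Closing this gap seems to us the most interesting next step. We have not treated the sequential method or the Eneström–Phragmén method, and we do not know whether symmetry, independence of irrelevant candidates, or dominance can be dropped from Theorem 9.

## A Appendix

### A.1 Continuity of $p$-Phragmén

Let $0<p<\infty$, let $B$ consist of $b$ ballots, and let $S$ have size $k$. Write $\ell$ for the balanced loads of $S$ in $A$, and $y$ for $r$ times its balanced loads in $A^r+B$. By uniqueness of the balanced loads, the $r$ copies of a voter $i\in N$ have the same value $y_i$. Put
$$\gamma_r(S)=\sum_{i\in N}g_p(y_i)+\frac1r\sum_{j\in B}g_p(y_j).$$
The function $g_p(rz)$ is a positive multiple of $g_p(z)$ plus a multiple of $z$, and the total load is always $k$. So $p$-Phragmén ranks the committees in $A^r+B$ by $\gamma_r$, with smaller values preferred. It suffices to show that $\gamma_r(S)\to\sum_ig_p(\ell_i)$.

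A distribution that ignores $B$ is available, so $\gamma_r(S)\le\sum_ig_p(\ell_i)$ by Lemma 1(b).

For the lower bound, note that a member at a level with load $\lambda$ has at least $r$ approvers, each with load at least $\lambda$. So all entries of $y$ lie in $[0,k]$. Hence the second term of $\gamma_r(S)$ tends to $0$, and the voters of $B$ carry a total load of at most $bk/r$.

Merge the copies of each voter and reassign the load of $B$ to approvers in $N$. This gives a load distribution for $S$ in $A$ whose voter loads $z_i$ satisfy $|z_i-y_i|\le bk/r$. By uniform continuity of $g_p$ on $[0,k]$ and Lemma 1(b),
$$\gamma_r(S)\ge\sum_ig_p(z_i)-o(1)\ge\sum_ig_p(\ell_i)-o(1).\qquad∎$$

### A.2 Dropping an Axiom

Each of the following rules satisfies all assumptions of Theorem 9 except the one named, and refines no $p$-Phragmén.

**PR.** AV gives both seats to the larger party in every two-party election, whereas $\theta_p\ge2$.

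**Transfer.** Let the connected components of the approval graph of $A|S$ have $n_j$ voters and $k_j$ members. Minimize
$$\sum_i\ell_i^2+\sum_jk_j^2/n_j .$$
The first four basic axioms are clear. By the Cauchy–Schwarz inequality, merging components does not increase the second sum, and this sum lies between $k^2/n$ and $\sum_i\ell_i^2$. Dominance and PR follow.

On party lists the rule coincides with var-Phragmén, so only $p=2$ is possible. But $L(3,1)$ has cost $10+8$, while $D(1,3)\oplus D(2,1)$ has cost $9.5+9.5$. The rule strictly prefers the first outcome, and var-Phragmén strictly prefers the second.

**Homogeneity.** Minimize $\sum_i(\ell_i^2+10\ell_i^3)$. The other axioms follow as in Proposition 4. The larger party gets both seats for $(v,w)=(11,4)$, but only one for $(v,w)=(29r,10r)$ with $r$ large. Since $11/4<29/10$, no threshold $\theta_p$ fits.

**Separability.** Maximize the number of represented voters divided by $\sum_i\ell_i^2$. Again the other axioms follow as in Proposition 4. In two-party elections the threshold is $4$, so only $p=1$ is possible.

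Let $v/w=7/2$, and add to both committees one member approved by a very large number of new voters. The rule then prefers two seats for the larger party to one seat each, and $1$-Phragmén strictly prefers the opposite.
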